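# Recovering the Latent Structure of Predictive Scores without Labeled Data: Sharp Rates with No Accuracy Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

To rank and combine dependent predictors without labels, structured ensemble methods first determine which predictors share a latent model. For the structured unsupervised ensemble learning (SUEL) model, Afshar, Chen, Han and Lin guarantee this step when the population covariance is known, the classes are balanced, and accuracy, dependence and the number of latent models are jointly large. This paper keeps only their lower bound $\theta$ on the conditional covariance of dependent predictors and determines the minimax sample size up to constants. For $M$ predictors it is $\theta^{-p}\log M$, where $p=2$ if all groups have at least three members, $p=16/7$ if pairs are allowed, and $p=4$ if singletons are allowed. A known unbalanced class prior lowers the last two exponents to $24/11$ and $3$. Polynomial-time algorithms attain these rates without knowing the number of groups. For groups of at least three, an entrywise error $\epsilon$ in the correlation matrix can be tolerated if and only if $\epsilon<\theta/4$.

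## 1. Introduction

Scores from many predictors often have to be merged when no ground truth is available. Examples include risk gene discovery (Afshar, Chen, Han, & Lin, 2024) and the evaluation of language model outputs (Balasubramanian, Podkopaev, & Kasiviswanathan, 2026; Lee et al., 2026). Classical methods treat the predictors as independent given the label (Dawid & Skene, 1979). Jaffe, Fetaya, Nadler, Jiang, and Kluger (2016) relaxed this for binary classifiers by dividing them into latent groups, which they detected through $2\times2$ minors (quartets) of the covariance matrix.

The SUEL model of Afshar et al. (2024) carries this approach over to continuous scores. Its main guarantee, their Lemma 3, assumes balanced classes, within-group conditional covariances of size at least $\theta$, and ensemble weights of size at least $\delta_w$. It implies that a quartet-based similarity separates the $K$ groups when
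$$\theta\,\delta_w^2\,(K-2)\ge 20 .$$
This statement concerns the population covariance. It gives no guarantee for few groups, weak dependence or inaccurate predictors.

Stronger results are available in neighboring areas. Bing, Bunea, and Wegkamp (2023) showed that groups of size at least two are identified by parallel rows of the correlation matrix. They also gave consistent estimators when non-parallel rows are sufficiently separated. Bunea, Giraud, Luo, Royer, and Verzelen (2020) found minimax thresholds when the loadings within a group are equal. Varma, Sala, He, Ratner, and Ré (2019) recovered dependency graphs without labels under effective rank and irrepresentability conditions.

The closest finite-sample results concern latent trees (Choi, Tan, Anandkumar, & Willsky, 2011; Anandkumar et al., 2011). Translated to the present setting, the bound of Anandkumar et al. has order $\theta^{-2}\delta^{-8}\log M$ when *every* predictor has correlation at least $\delta$ with the label. It diverges as $\delta\to0$. Daskalakis, Mossel, and Roch (2011) dispense with such assumptions in phylogenetics, but return a partially resolved forest. None of these results determines the cost of exact recovery under the dependence assumption alone.

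This paper determines that cost, using a new procedure in place of similarity clustering. The contributions are as follows:

- The accuracy assumption, the balance assumption and the condition on $K$ are removed. Matching upper and lower bounds on the sample size are proved (**Theorem 1**).
- The error tolerance of correlation-based recovery is found exactly for groups of at least three, and up to constants when pairs are allowed (**Theorem 2**).
- The benefit of accuracy is determined up to a logarithmic factor. With just *one* predictor of accuracy $\delta$, the factor $\delta^{-8}$ becomes at most $\delta^{-4}$, $\delta^{-1}$ or $1$, according to the smallest group size (**Theorem 3**).

Section 2 presents the model, results and algorithms. Section 3 constructs the hardest scenarios, and Section 4 concludes. All proofs are collected in the Supplemental materials.

## 2. Materials and methods

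### *2.1 Problem setup*

The outcome $y$ is Bernoulli with mean $\pi\in[\pi_0,1-\pi_0]$, where $\pi_0>0$ is fixed. Put $Z=(y-\pi)/\sqrt{\pi(1-\pi)}$. The $M$ predictors are partitioned into groups $C_1,\dots,C_K$. After standardizing the scores and the latent models, the SUEL model reads
$$X_i=a_iH_k+\sqrt{1-a_i^2}\;\xi_i\quad(i\in C_k),\qquad H_k=\rho_kZ+\sqrt{1-\rho_k^2}\;G_k. \tag{1}$$
Here $|a_i|\le1$ and $0\le\rho_k<1$. The variables $G_k,\xi_i$ are standard normal, independent of each other and of $y$. We observe $N$ independent score vectors. Each observed score may be an unknown increasing affine function of $X_i$.

Write $g_k=1-\rho_k^2$. The *accuracy* of predictor $i\in C_k$ is $v_i=a_i\rho_k=\operatorname{corr}(X_i,y)$. The next property is immediate from Equation 1 and restates Lemma 1 of Afshar et al. (2024).

***Property 1*** – *The correlation matrix $R$ has off-diagonal entries*
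$$r_{ij}=\begin{cases}a_ia_j,& i,j\in C_k,\\ a_ia_j\rho_k\rho_l=v_iv_j,& i\in C_k,\ j\in C_l,\ k\ne l.\end{cases}\tag{2}$$
*Moreover $X=vZ+W$, where $W\sim N(0,R-vv^T)$ is independent of $Z$.*

The only separation assumption is the lower bound on conditional covariances:
$$|\operatorname{cov}(X_i,X_j\mid y)|=|a_ia_j|\,g_k\ge\theta\qquad\text{for distinct } i,j\in C_k.\tag{3}$$

***Definition 1*** – *$\mathcal P(M,m,\theta)$ is the class of models satisfying Equations 1 and 3 whose groups all have at least $m$ members, with $K\ge1$ arbitrary. The sample complexity $N^*$ of a class is the least $N$ for which some procedure returns the true partition with probability at least $1-\alpha$ in every model of the class.*

Throughout, $M\ge4m$, $0<\alpha\le1/4$ and $0<\theta\le2^{-11}$. The restrictions on $M$ and $\theta$ are needed only for the lower bounds. The letters $c,C$ denote positive constants depending only on $m$ and $\pi_0$, and also on $\pi$ when $\pi\ne1/2$ is treated as known. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

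### *2.2 Main results*

***Theorem 1*** – *For the class $\mathcal P(M,m,\theta)$,*
$$c\,\theta^{-p}\log(M/\alpha)\le N^*\le C\,\theta^{-p}\log(M/\alpha),$$
*with $p$ given in Table 1. The upper bounds are attained in polynomial time. The lower bound with $p=2$ holds even if the labels are observed and every predictor has accuracy $1/2$.*

Table 1. The optimal exponent $p$.

| Class prior | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Unknown, or known to be $1/2$ | $4$ | $16/7$ | $2$ |
| Known, fixed and different from $1/2$ | $3$ | $24/11$ | $2$ |

Thus labels do not improve the rate when all groups have at least three members. The next result concerns methods that see only an approximate correlation matrix.

***Theorem 2*** – *Call $\epsilon\ge0$ tolerable if some function of $\hat R$ returns the true partition for every model in $\mathcal P(M,m,\theta)$ and every symmetric $\hat R$ with $\|\hat R-R\|_\infty\le\epsilon$.*

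1. *For $m\ge3$, $\epsilon$ is tolerable if and only if $\epsilon<\theta/4$.*
2. *For $m=2$, $\epsilon$ is tolerable if $\epsilon\le\theta^{4/3}/20$, and is not tolerable if $\epsilon\ge3\theta^{4/3}$.*
3. *For $m=1$, not even $\epsilon=0$ is tolerable.*

*The positive statements are attained with $O(M^4)$ operations.*

The positive statements use only Equation 2 and the inequality $|a_ia_j|g_k\ge\theta$. They therefore also apply to the binary model of Jaffe et al. (2016), where $a_ia_jg_k$ is the class-averaged conditional covariance of the standardized classifiers.

***Theorem 3*** – *Let $0<\delta\le1/8$, and let $\pi$ be unknown or known to be $1/2$. For the subclass of $\mathcal P(M,m,\theta)$ with $\max_i|v_i|\ge\delta$,*
$$c\,\theta^{-2}\{\log M+\Phi_m\log(1/\alpha)\}\le N^*\le C\,\theta^{-2}\,\Phi_m\log(M/\alpha),$$
*where*
$$\Phi_1=\max(\delta,\theta^{1/2})^{-4},\qquad \Phi_2=\max(\delta,\theta^{2/7})^{-1},\qquad \Phi_m=1\quad(m\ge3).$$
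*The upper bound is attained in polynomial time.*

### *2.3 Determining the latent structure using a maximum-product assignment*

Suppose that symmetric estimates $\hat R,\hat V$ and numbers $\epsilon,\omega>0$ satisfy
$$\|\hat R-R\|_\infty\le\epsilon,\qquad\|\hat V-vv^T\|_\infty\le\omega.\tag{4}$$
The choice $\hat V=0$, $\omega=1$ is always valid. Define the confidence bounds
$$L_{ij}=\max(|\hat r_{ij}|-\epsilon,0),\qquad U_{ij}=|\hat r_{ij}|+\epsilon,\qquad \ell_i=\max(\hat V_{ii}-\omega,0).$$

Because the loadings differ, the predictor most correlated with $i$ need not belong to the group of $i$. However, $\prod_i|a_ia_{\sigma(i)}|$ is the same for every permutation $\sigma$, so the loadings cancel when whole permutations are compared. This invariance is familiar from pivoting in numerical linear algebra (Olschowka & Neumaier, 1996). Here it gives every predictor a partner from its own group.

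***Lemma 1*** – *Let $m\ge2$, and let Equation 4 hold with $\epsilon<\theta/4$. If $\hat\sigma$ maximizes $\prod_iL_{i\sigma(i)}$ over permutations without fixed points, then each cycle of $\hat\sigma$ lies within one group.*

Finding $\hat\sigma$ is a linear assignment problem with weights $\log L_{ij}$, solvable in $O(M^3)$ operations. It remains to decide which cycles to merge.

***Definition 2*** – *Two cycles are separated if either of the following holds.*

*(Q) There are distinct $i,j,k,l$, with $i$ in one cycle and $k$ in the other, such that*
$$L_{ij}L_{kl}>U_{il}U_{kj}.$$

*(A) There are distinct $i,j$ in one cycle and distinct $k,l$ in the other such that*
$$\ell_iL_{kl}>U_{ik}U_{il}\,(1-\theta/U_{jk}).$$

Test (Q) is the scalar quartet test of Anandkumar et al. (2011). Test (A) detects that predictor $i$ is too accurate for the four predictors to form one group satisfying Equation 3.

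***Lemma 2*** – *Under the assumptions of Lemma 1, two cycles in the same group are never separated. Two cycles in different groups are separated if*

*(a) both groups have at least three members, or*

*(b) $\epsilon\le\theta/20$ and $1200\,\epsilon^3\omega<\theta^4$.*

---
**Algorithm 1: Estimating the number of latent models and the groups**

**Input:** $\hat R,\hat V,\epsilon,\omega,\theta,m$

1. If $m=1$, link $i\neq j$ when $|\hat r_{ij}-\hat V_{ij}|>\theta/2$, and return the connected components.
2. Otherwise compute the cycles of $\hat\sigma$.
3. Merge every two cycles that are not separated.

**Output:** A partition of the predictors

---

### *2.4 Estimating the inputs using moments of order at most four*

A linear combination $S=w^TX$ equals $\lambda Z$ plus an independent Gaussian, where $\lambda=w^Tv$. Put $s=EZ^3$. Since $Z^2=sZ+1$, the third and fourth cumulants of $S$ are
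$$k_3=s\lambda^3,\qquad k_4=(s^2-2)\lambda^4.$$
Hence $x(S)=\lambda^2$ solves $2x^3+k_4x-k_3^2=0$. This is the classical moment equation for two normal components with a common variance (see Cohen, 1967). Algorithm 2 combines it with the standard median-of-batches device.

---
**Algorithm 2: Estimating $R$ and $vv^T$**

**Input:** $N$ unlabeled score vectors and the level $\alpha$

1. Form $B=\lceil8\log(4M^4/\alpha)\rceil$ disjoint batches of size $\lfloor N/B\rfloor$. In each batch, standardize the scores and compute their joint moments of order at most four. Estimate each moment by its median over batches. The second moments give $\hat R$.
2. For a linear combination $S$, compute $\hat k_3,\hat k_4$ from these moments. Let $\hat x(S)$ be the largest real root of $2z^3+\hat k_4z-\hat k_3^2$. If $\pi\ne1/2$ is known, use $\hat x(S)=|\hat k_3/s|^{2/3}$ instead.
3. Choose $o$ maximizing $\hat x(X_o)$, and set
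$$\hat V_{ij}=\tfrac12\{\hat x(4X_o+X_i+X_j)-\hat x(4X_o+X_i)-\hat x(4X_o+X_j)+\hat x(4X_o)\}.$$

**Output:** $\hat R$ and $\hat V$

---

***Lemma 3*** – *There is a constant $A$, depending only on $\pi_0$, with the following property. If $\epsilon=A\sqrt{\log(M/\alpha)/N}\le1$, then with probability at least $1-\alpha$ Equation 4 holds with*
$$\omega=C\min\{\epsilon^{1/2},\ \epsilon/\max_iv_i^2\}.$$
*For the variant with known $\pi\ne1/2$, it holds with $\omega=C\epsilon^{2/3}$.*

The exponent $16/7$ arises from inserting $\omega=C\epsilon^{1/2}$ in Lemma 2(b). The next section shows that this trade-off cannot be improved.

## 3. Least favorable scenarios

### *3.1 Construction of the scenarios*

Each scenario consists of models that satisfy Equation 3, have different partitions and are hard to distinguish.

**Scenario 1 (one pair or two singletons).** Let $0\le\delta\le1/8$ and $t=\sqrt{\delta^2+\theta}$.

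- The *merged* model is one pair, with $a_1=a_2=t$ and $\rho=\delta/t$.
- The *split* model has two singletons, with $a_i=\rho_i=\sqrt t$.

Both have $r_{12}=t^2$. Their accuracy vectors are $(\delta,\delta)$ and $(t,t)$, and $t-\delta\le\theta/t$.

**Scenario 2 (one group of four or two pairs).** Let $t\le1/4$, $\beta\le1/2$ and $h\le1$ be positive, with $h\beta^3t^2=\theta$. Put $\gamma=1-\beta h$.

- The *merged* model is one group, with $a=t(1,\beta^2,\beta,\beta)$ and $\rho^2=1-h$.
- The *split* model has groups $\{1,2\}$ and $\{3,4\}$, with $a=t(1/\gamma,\gamma\beta^2,\beta,\beta)$ and $\rho_1^2=\rho_2^2=\gamma$.

In both, the smallest within-group conditional covariance is $h\beta^3t^2=\theta$. By Equation 2, the correlations agree except for $r_{23}$ and $r_{24}$, which differ by
$$(1-\gamma^2)\beta^3t^2\le2\beta\theta.\tag{5}$$
All loadings are at most $1/2$, so $R\succeq\frac34I$. Both accuracy vectors have norm at most $2t$. Both lie within $Cth$ of $t(1,\beta^2,\beta,\beta)$.

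**Scenario 3 (an exchange between groups).** Let $m'=\max(m,2)$. The base model has $K=\lfloor M/m'\rfloor$ groups, of sizes between $m'$ and $2m'$. Take $a_i=\sqrt{1/4+\theta}$ and $\rho_k=1/\sqrt{1+4\theta}$. Then every $v_i$ equals $1/2$, and Equation 3 holds with equality. For each $k=2,\dots,K$, an alternative model exchanges a fixed member of $C_1$ with a member of $C_k$.

### *3.2 Divergence between the models*

***Lemma 4*** – *Let $P_{R,v}$ be the law in $\mathbb R^d$ of $vZ+W$, where $W\sim N(0,R-vv^T)$ is independent of $Z$. Put $q=3$ if $\pi=1/2$ and $q=2$ otherwise. If $\frac12I\preceq R,R'\preceq dI$ and $\|v\|,\|v'\|\le1/2$, then*
$$\mathrm{KL}(P_{R,v}\,\|\,P_{R',v'})\le C_d\Big(\|R-R'\|_F+\max(\|v\|,\|v'\|)^q\,\|v-v'\|\Big)^2,$$
*where $C_d$ depends only on $d$ and $\pi_0$.*

The divergence between the split and merged models is therefore at most $C\theta^2t^{2q-2}$ in Scenario 1. It is at most $C(\beta\theta+t^{q+1}h)^2$ in Scenario 2. Table 2 lists the parameter choices used in the proofs. All are admissible because $\theta\le2^{-11}$.

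Table 2. Parameter choices and divergence bounds, up to constants.

| Row | Scenario | Prior | Parameters | Divergence |
|---|---|---|---|---|
| 1 | 1 | $\pi=1/2$ | $\delta=0$ | $\theta^4$ |
| 2 | 1 | $\pi\ne1/2$ | $\delta=0$ | $\theta^3$ |
| 3 | 2 | $\pi=1/2$ | $h=1,\ t=\theta^{2/7},\ \beta=\theta^{1/7}$ | $\theta^{16/7}$ |
| 4 | 2 | $\pi\ne1/2$ | $h=1,\ t=\theta^{4/11},\ \beta=\theta^{1/11}$ | $\theta^{24/11}$ |
| 5 | 1 | $\pi=1/2$ | $\delta>0$ | $\theta^2/\Phi_1$ |
| 6 | 2 | $\pi=1/2$ | $t=2\max(\delta,\theta^{2/7}),\ \beta=t^{1/2},\ h=\theta t^{-7/2}$ | $\theta^2/\Phi_2$ |

## 4. Conclusion

A lower bound on conditional dependence suffices to recover the latent structure of the SUEL model. The optimal sample size is governed by the smallest group size. With three or more members per group, correlations alone attain the labeled rate. Pairs and singletons are strictly harder, and adding moments of order three and four attains their optimal rates.

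Some questions remain open. The bounds in Theorem 3 may differ by a factor $\log M$. The lower bounds treat $m$ as fixed and allow $K$ to grow with $M$, so faster rates may hold for a few very large groups. Finally, Algorithm 2 relies on the Gaussian components of the model, although Theorem 2 does not.

## References

Afshar, S., Chen, Y., Han, S., & Lin, Y. (2024). Ranking and combining latent structured predictive scores without labeled data. arXiv:2408.07796.

Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S. M., Song, L., & Zhang, T. (2011). Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

Balasubramanian, K., Podkopaev, A., & Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.

Bing, X., Bunea, F., & Wegkamp, M. (2023). Detecting approximate replicate components of a high-dimensional random vector with latent structure. *Bernoulli, 29*. arXiv:2010.02288.

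Bunea, F., Giraud, C., Luo, X., Royer, M., & Verzelen, N. (2020). Model assisted variable clustering: Minimax-optimal recovery and algorithms. *Annals of Statistics, 48*. arXiv:1508.01939.

Choi, M. J., Tan, V. Y. F., Anandkumar, A., & Willsky, A. S. (2011). Learning latent tree graphical models. *Journal of Machine Learning Research, 12*, 1771–1812.

Cohen, A. C. (1967). Estimation in mixtures of two normal distributions. *Technometrics, 9*, 15–28.

Daskalakis, C., Mossel, E., & Roch, S. (2011). Phylogenies without branch bounds: Contracting the short, pruning the deep. *SIAM Journal on Discrete Mathematics, 25*. arXiv:0801.4190.

Dawid, A. P., & Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics, 28*, 20–28.

Jaffe, A., Fetaya, E., Nadler, B., Jiang, T., & Kluger, Y. (2016). Unsupervised ensemble learning with dependent classifiers. *AISTATS*. arXiv:1510.05830.

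Lee, J., Ma, V., Zhao, S., Nair, Y., Spector, A., Cohen, R., & Candès, E. J. (2026). FUSE: Ensembling verifiers with zero labeled data. arXiv:2604.18547.

Olschowka, M., & Neumaier, A. (1996). A new pivoting strategy for Gaussian elimination. *Linear Algebra and its Applications, 240*, 131–151.

Varma, P., Sala, F., He, A., Ratner, A., & Ré, C. (2019). Learning dependency structures for weak supervision models. arXiv:1903.05844.

## Supplemental materials

Lemmas 1 and 2 involve only $|r_{ij}|$ and $v_i^2$, and Equation 3 forces $a_i\ne0$ when $m\ge2$. In their proofs we may therefore take all $a_i>0$. Put $\kappa=2\epsilon/\theta<1/2$. Equation 4 gives
$$r_{ij}-\kappa\theta\le L_{ij}\le r_{ij}\le U_{ij}\le r_{ij}+\kappa\theta.\tag{S1}$$
Together with Equation 3, this yields
$$L_{ij}\ge a_ia_j(1-\kappa g_k)\qquad\text{for distinct }i,j\in C_k.\tag{S2}$$

### *S.1 Proof of Lemma 1*

Give the arc $i\to j$ the weight $L_{ij}/(a_ia_j)$. Since $\prod_ia_ia_{\sigma(i)}$ does not depend on $\sigma$, the permutation $\hat\sigma$ maximizes the product of its arc weights.

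An arc between different groups $C_k$ and $C_l$ has weight at most $\rho_k\rho_l$. An arc inside $C_k$ has weight in $[\lambda_k,1]$, where
$$\lambda_k=1-\kappa g_k>\frac{1+\rho_k^2}{2}\ge\rho_k .$$
Let $n_k$ be the number of arcs of $\hat\sigma$ leaving $C_k$. The same number enter $C_k$. Suppose some $n_k$ is positive, and let $Q>0$ be the product of the weights of the within-group arcs of $\hat\sigma$. The total weight of $\hat\sigma$ is at most $Q\prod_{k:n_k>0}\rho_k^{2n_k}$.

Delete all arcs between groups. Each $C_k$ with $n_k>0$ is then covered by disjoint cycles and $n_k$ directed paths, where a path may be a single vertex. Repair the group as follows.

- If the paths cover at least two vertices, join them into one cycle with $n_k$ new arcs. None of these arcs is a loop.
- Otherwise there is one path, consisting of a single vertex $i$. Since $|C_k|\ge2$, the group also contains a cycle. Replace one of its arcs $j\to j'$ by $j\to i\to j'$.

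Each repair adds at most $2n_k$ arcs and removes only arcs of weight at most one. The result is a permutation without fixed points, of weight at least $Q\prod_{k:n_k>0}\lambda_k^{2n_k}$. This exceeds the weight of $\hat\sigma$, a contradiction. ∎

### *S.2 Proof of Lemma 2*

**Cycles in the same group.** If $i$ and $k$ share a group, Equation 2 gives $r_{ij}r_{kl}=r_{il}r_{kj}$ for all $j,l\notin\{i,k\}$. By (S1), test (Q) cannot hold.

If $i,j,k,l$ share a group with parameter $\rho$, Equation 3 gives $\rho^2\le1-\theta/r_{jk}\le1-\theta/U_{jk}$. Thus
$$\ell_iL_{kl}\le v_i^2r_{kl}=\rho^2r_{ik}r_{il}\le U_{ik}U_{il}(1-\theta/U_{jk}),$$
and test (A) cannot hold.

From now on, the two cycles lie in different groups, called $C_1$ and $C_2$. Put $\gamma=\rho_1\rho_2$.

**Case (a).** Call $i\in C_k$ *strong* if $a_i^2g_k\ge\theta$. By Equation 3, each group has at most one member that is not strong. Each cycle therefore contains a strong member, and each group of size at least three contains two.

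Choose distinct strong $i,j\in C_1$ and distinct strong $k,l\in C_2$, with $i$ and $k$ on the given cycles. Put $u=\sqrt{g_1g_2}>0$. Then $\theta\le a_ia_lu$ and $\theta\le a_ka_ju$, so (S1) gives
$$U_{il}U_{kj}\le a_ia_ja_ka_l\,(\gamma+\kappa u)^2 .$$
By (S2) and the Cauchy–Schwarz inequality,
$$\frac{L_{ij}L_{kl}}{a_ia_ja_ka_l}\ge\{\rho_1^2+(1-\kappa)g_1\}\{\rho_2^2+(1-\kappa)g_2\}\ge\{\gamma+(1-\kappa)u\}^2 .$$
Since $\kappa<1/2$, test (Q) holds.

**Case (b).** Now $\kappa\le1/10$. Suppose the cycles are not separated. Take two members $i,j\in C_1$ of one cycle and two members $k,l\in C_2$ of the other. Name the groups and members so that
$$a_i/a_j\ge a_l/a_k\ge1 .$$
Then $r_{jk}\le r_{jl}\le r_{ik}\le r_{il}$. Put $g=1-\gamma^2\ge\max(g_1,g_2)$ and $h=\theta/U_{jk}$.

The left side of (A) is nonnegative, so the failure of (A) forces $h\le1$. By (S1),
$$r_{jk}\ge\theta/h-\kappa\theta\ge0.9\,\theta/h.\tag{S3}$$
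In particular $\gamma>0$ and $\eta:=\kappa\theta/r_{jl}\le h/9$. For each of the pairs $jl$, $ik$ and $il$ we have $U\le(1+\eta)r$.

The failure of (Q), with the roles of $k$ and $l$ exchanged, gives $L_{ij}L_{kl}\le U_{ik}U_{jl}$. By (S2),
$$1-\kappa g\le\gamma(1+\eta)\le1-g/2+\gamma\eta .$$
Hence
$$g\le3\gamma\eta=\frac{3\kappa\theta}{a_ja_l},\qquad g\le h/3,\qquad\gamma\ge\sqrt{2/3}\ge0.8 .$$

Equation 3 gives $g\ge\theta/(a_ia_j)$ and $g\ge\theta/(a_ka_l)$. Comparing these with the first bound on $g$ yields $a_l\le3\kappa a_i$ and $a_j\le3\kappa a_k$. Consequently
$$r_{jk}=\gamma a_ja_k\le3\kappa\gamma a_l^2\le27\kappa^3\gamma a_i^2 .$$
With (S3), this shows that
$$\gamma a_i^2h\ge\frac{\theta}{30\kappa^3}.\tag{S4}$$

Use the failure of (A) once more. Dividing by $a_ka_l$ and using $\kappa g\le h/30$ gives
$$\ell_i(1-h/30)\le\gamma^2a_i^2(1+h/9)^2(1-h)\le\gamma^2a_i^2(1-3h/4).$$
Thus $\ell_i\le\gamma^2a_i^2(1-h/2)$. On the other hand, $\ell_i\ge v_i^2-2\omega\ge\gamma^2a_i^2-2\omega$. By (S4),
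$$\omega\ge\frac{\gamma^2a_i^2h}{4}\ge\frac{\theta}{150\kappa^3}=\frac{\theta^4}{1200\,\epsilon^3}.$$
This contradicts the assumption. ∎

### *S.3 Proof of Lemma 3*

**Moments.** Empirical standardization removes the unknown locations and scales, so we may suppose that $X$ itself is observed. A standardized joint moment in one batch is a smooth function of boundedly many raw empirical moments of order at most four. This function is Lipschitz on a neighborhood of fixed radius around their population values, because the variances equal one and $EX_i^8\le C$.

By Chebyshev's inequality, a batch of size $n\ge C$ estimates the moment within $C/\sqrt n$ with probability at least $3/4$. For large $A$, the condition $\epsilon\le1$ ensures that $n\ge C$ and $C/\sqrt n\le\epsilon$. By Hoeffding's inequality, the median errs by more than $\epsilon$ with probability at most $e^{-B/8}$. There are at most $4M^4$ moments, so all are accurate to $\epsilon$ with probability at least $1-\alpha$.

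We work on this event. For every possible choice of $o$, each combination $S$ used in Algorithm 2 has $\|w\|_1\le6$. Hence $|\lambda|\le6$, and both of its cumulants are accurate to $\eta=C\epsilon$.

**The cubic.** Write $x=\lambda^2$ and $\tau=(2+6|s|+\eta)\eta\le C\epsilon$. We claim that
$$|\hat x^2-x^2|\le\tau.\tag{S5}$$
The cubic is nonpositive at zero, so $\hat x\ge0$. For $z>0$ it equals $zF(z)$, where $F(z)=2z^2+\hat k_4-\hat k_3^2/z$ is strictly increasing.

At $z=\sqrt{x^2+\tau}\ge\max(x,\eta)$,
$$\hat k_3^2/z\le(|s|x^{3/2}+\eta)^2/z\le s^2x^2+12|s|\eta+\eta .$$
Therefore $F(z)\ge2\tau-2\eta-12|s|\eta>0$, which gives $\hat x\le z$.

If $x^2>\tau$, take $z=\sqrt{x^2-\tau}<x$. Then
$$\hat k_3^2/z\ge\hat k_3^2/x\ge s^2x^2-12|s|\eta .$$
Therefore $F(z)\le-2\tau+\eta+12|s|\eta<0$, which gives $\hat x\ge z$. This proves (S5), and so
$$|\hat x-x|\le\min(\sqrt\tau,\ \tau/x).$$

**The matrix $\hat V$.** With $x$ in place of $\hat x$, the formula in Step 3 equals $v_iv_j$ for every $o$. Thus $\|\hat V-vv^T\|_\infty\le2\sqrt\tau$.

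Let $t=\max_i|v_i|$. If $t^4<4\tau$, this bound is at most $4\tau/t^2$. If $t^4\ge4\tau$, then (S5) and the choice of $o$ give $v_o^4\ge t^4-2\tau\ge t^4/2$, so $|v_o|\ge3t/4$. All four combinations in Step 3 then have $|\lambda|\ge4|v_o|-2t\ge t$, and the error is at most $2\tau/t^2$.

Finally, when $\pi\ne1/2$ is known, $|\hat x-x|\le(\eta/|s|)^{2/3}$ by subadditivity of $z\mapsto z^{2/3}$. The same identity for $v_iv_j$ gives $\omega=C\epsilon^{2/3}$. ∎

### *S.4 Proof of Lemma 4*

The parameter set in the lemma is convex, and $\Sigma=R-vv^T\succeq I/4$ on it. Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. The density $p$ of $P_{R,v}$ satisfies
$$\log p(x)=\log\phi_\Sigma(x)+\Lambda(v^T\Sigma^{-1}x,\ v^T\Sigma^{-1}v),\qquad\Lambda(b,b')=\log E\,e^{bZ-b'Z^2/2}.$$
The derivatives of $\Lambda$ of orders one to four are cumulants of bounded variables under a tilted law, so they are uniformly bounded. By the chain rule, all derivatives of $\log p(x)$ in $(R,v)$ of orders one to four are bounded by $C_d(1+\|x\|^4)$.

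For fixed $R$ and $x$, put $T=\frac12\{(v^TR^{-1}x)^2-v^TR^{-1}v\}$. The formulas for the determinant and inverse of a rank-one update give
$$\log\phi_\Sigma(x)=\log\phi_R(x)-T+O(\|v\|^4).$$
Since $EZ=0$ and $EZ^2=1$, the $\Lambda$ term equals $T+O(\|v\|^3)$. The first two derivatives of $\log p$ in $v$ therefore vanish at $v=0$. When $\pi=1/2$, the density is even in $v$, so the third derivative vanishes too. Taylor's theorem gives
$$\|\nabla_v\log p(x)\|\le C_d\|v\|^q(1+\|x\|^4).$$

Let $p_u$, $0\le u\le1$, be the densities along the segment from $(R',v')$ to $(R,v)$. Let $\Delta$ be the expression that is squared in the lemma. Then $|\partial_u\log p_u|\le C_d\Delta(1+\|x\|^4)$, and integration gives the same bound for $|\log(p_1/p_0)|$. Hence
$$\mathrm{KL}(p_1\|p_0)\le\int(p_1-p_0)\log\frac{p_1}{p_0}=\int_0^1E_{p_u}\Big[\partial_u\log p_u\cdot\log\frac{p_1}{p_0}\Big]du\le C_d\Delta^2,$$
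because the eighth moments of $p_u$ are uniformly bounded. ∎

### *S.5 Proofs of Theorems 1 and 3*

**Upper bounds.** Run Algorithm 2 and then Algorithm 1. On the event of Lemma 3, the output is correct under the following conditions.

- For $m\ge3$, it suffices that $\epsilon<\theta/4$, by Lemmas 1 and 2(a).
- For $m=2$, it suffices that $\epsilon\le\theta/20$ and $1200\epsilon^3\omega<\theta^4$, by Lemmas 1 and 2(b).
- For $m=1$, it suffices that $\epsilon+\omega<\theta/2$. Indeed, $|r_{ij}-v_iv_j|$ is zero between groups and at least $\theta$ within groups.

The values of $\omega$ supplied by Lemma 3 turn the last two conditions into the following sufficient ones.

| Information available | $\omega$ | $m=1$ | $m=2$ |
|---|---|---|---|
| None | $C\epsilon^{1/2}$ | $\epsilon\le c\theta^2$ | $\epsilon\le c\theta^{8/7}$ |
| Known $\pi\ne1/2$ | $C\epsilon^{2/3}$ | $\epsilon\le c\theta^{3/2}$ | $\epsilon\le c\theta^{12/11}$ |
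| $\max_i\lvert v_i\rvert\ge\delta$ | $C\epsilon/\delta^2$ | $\epsilon\le c\theta\delta^2$ | $\epsilon\le c\theta\delta^{1/2}$ |

Since $N=A^2\epsilon^{-2}\log(M/\alpha)$, the first two rows give the upper bounds of Theorem 1. The better of the first and third rows gives those of Theorem 3. Both algorithms use polynomially many operations.

**Lower bounds.** We use the standard reduction to testing. Suppose that models $P_0,\dots,P_J$ in the class have distinct partitions, and that $\mathrm{KL}(P_j\|P_0)\le D$ for all $j\ge1$. Consider a procedure with error at most $\alpha$ in each model.

For some $j\ge1$, it returns the partition of $P_j$ with probability at most $\alpha/J$ under $P_0$. Under $P_j$ it does so with probability at least $1-\alpha$. The data processing inequality and $\alpha\le1/4$ give
$$ND\ge(1-\alpha)\log(J/\alpha)-\log2\ge\tfrac14\log(J/\alpha).\tag{S6}$$
When $J\ge\max(1,cM)$, the right side is at least a constant multiple of $\log(M/\alpha)$.

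*The exponent $2$.* Use Scenario 3, with $J=K-1$. Given $y$, the base model and the $k$th alternative are Gaussian with equal means. They differ only on the coordinates $C_1\cup C_k$, which are conditionally independent of the others. On these at most $4m'$ coordinates, their covariance matrices are at least $I/2$ and differ entrywise by at most $\theta$. Lemma 4 with $v=v'=0$ bounds the conditional divergence by $C\theta^2$. This also bounds the divergence between the joint laws of $(X,y)$. By (S6), $N\ge c\theta^{-2}\log(M/\alpha)$, for every $m$ and $\pi$ and even with labels.

*The other exponents in Theorem 1.* Let $m\in\{1,2\}$, and use the appropriate one of rows 1–4 in Table 2. The merged model has $2m$ predictors and $\rho=0$, so it is independent of $y$.

Let $P_0$ consist of $J=\lfloor(M-m)/(2m)\rfloor$ copies of the merged model. Place the remaining predictors, of which there are at least $m$, in one group with $\rho=0$ and $a_i=\sqrt\theta$. Obtain $P_j$ by replacing the $j$th copy with the split model.

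In each of these models at most one block depends on $y$, so the blocks are independent. Thus $\mathrm{KL}(P_j\|P_0)$ equals the divergence of one block, which is bounded in Table 2. Inequality (S6) gives the exponents $4$, $3$, $16/7$ and $24/11$. A lower bound for known $\pi=1/2$ also holds when $\pi$ is unknown.

*Theorem 3.* Scenario 3 has accuracy $1/2\ge\delta$. It gives the term $\theta^{-2}\log M$ for all $m$, and the whole bound for $m\ge3$.

For $m=1,2$, use row 5 or row 6 of Table 2, respectively. In both models predictor 1 has accuracy at least $\delta$. In row 6 this holds because $h\le2^{-7/2}$, so that $v_1\ge t\sqrt{1-h}\ge t/2$. Place the other predictors in one group with $\rho=0$ as above. Then (S6) with $J=1$ gives $N\ge c\theta^{-2}\Phi_m\log(1/\alpha)$. Averaging the two lower bounds completes the proof. ∎

### *S.6 Proof of Theorem 2*

For the positive statements, run Algorithm 1 with $\hat V=0$ and $\omega=1$. Lemmas 1 and 2(a) cover $m\ge3$. For $m=2$, the bound $\epsilon\le\theta^{4/3}/20$ implies both conditions of Lemma 2(b). The case $\epsilon=0$ follows by using any sufficiently small positive $\epsilon$. The tests examine $O(M^4)$ quadruples.

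For the negative statements, it suffices to find two models with different partitions and $\|R-R'\|_\infty\le2\epsilon$. The input $(R+R')/2$ is then admissible for both.

For $m\ge3$, first take two groups of size at least $m$, with $a_i=\sqrt{1/2}$ and $\rho_k^2=1-2\theta$. The correlations are $1/2$ within groups and $1/2-\theta$ between them. Next take a single group with $a_i=\sqrt{(1-\theta)/2}$ and $\rho=0$, whose correlations all equal $1/2-\theta/2$. Both models satisfy Equation 3, and $\|R-R'\|_\infty=\theta/2$.

For $m=2$, use Scenario 2 with $h=1$, $t=1/4$ and $\beta=(16\theta)^{1/3}$. Equation 5 gives $\|R-R'\|_\infty\le2\cdot16^{1/3}\theta^{4/3}<6\theta^{4/3}$. For $m=1$, Scenario 1 has $R=R'$. In both cases, place the remaining predictors in one group with $\rho=0$ and $a_i=\sqrt\theta$. ∎
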